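\documentclass[12pt,oneside]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}

\title{Wave focusing, sampling, and the sharp Fourier ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how large the Fourier ratio
$$
FR(g_t)=\frac{\|\widehat g_t\|_1}{\|\widehat g_t\|_2}
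$$
can be when $g_t$ is a fixed-time snapshot of a periodic wave sampled on a grid with $N^d$ points. Iosevich, Iosevich, Palsson, and Yavicoli bounded it uniformly in $N$ for $C^3$ initial velocity in dimension three, on sufficiently fine grids.

We prove matching upper and lower bounds in every dimension $d\ge2$, on every grid, and for data of any smoothness $s$ measured in $L^p$, $2\le p\le\infty$. For H\"older data in dimension three, the largest Fourier ratio is bounded if $s>1/2$, grows like $\log N$ if $s=1/2$, and grows like $N^{3(1/2-s)}$ if $0<s<1/2$. The last exponent is three times the one suggested by the smoothing order of the propagator, because a wave can focus at all grid points at once. For fixed data the smaller exponent holds at almost every time, while the larger one can occur on a residual set of times.

We also find the sharp Fourier ratio of heat snapshots and, away from one critical smoothness, the minimax error for recovering wave snapshots from random samples.
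\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to find the exact order of the Fourier ratio of a discretized wave or heat snapshot, and to see what this order means for recovery from missing data. The question comes from the work of Iosevich, Iosevich, Palsson, and Yavicoli \cite{IIPY}. Let $U_tf$ be the periodic wave with zero initial position and initial velocity $f$, and let $g_t(x)=U_tf(x/N)$ for $x\in\Z_N^d$. Their theorem for waves \cite[Theorem 4.7]{IIPY} gives, in dimension three,
\begin{equation}\label{eq:old}
FR(g_t)\le 2+C(t)\frac{\|f\|_{C^3}}{\|U_tf\|_{L^2}}
\qquad\text{provided that}\qquad
N\ge C\frac{\|U_tf\|_{C^2}^2}{\|U_tf\|_{L^2}^2}.
\end{equation}
We remove the condition on $N$ and the restriction on the dimension. We replace the first power of the quotient of norms by the optimal power, which is $3/8$ in the setting of \eqref{eq:old}. We lower the smoothness to its exact threshold, and we find the sharp growth in $N$ at and below that threshold.

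The Fourier ratio was introduced as a measure of complexity in \cite{A2025}. Its role in sampling is that $FR^2/\eps^2$ random values, up to logarithmic factors, determine a signal to relative accuracy $\eps$ by $\ell^1$ minimization. The best logarithmic factors we know of are those of Burstein, Iosevich, and Krause \cite{BIK}. Discretized $C^2$ functions on the square were treated in \cite{IPY}. The closest later work is that of Alberti, Housholder, Iosevich, Miller, and Palsson \cite{AHIMP}, which concerns functions that have not been propagated. Using energy estimates, in the manner of Bernstein's theorem on absolutely convergent Fourier series \cite[Chapter VI]{Zyg}, they identify the critical smoothness $d/2$ and the growth $N^{d/2-s}$ below it. They prove this growth, and its sharpness, for H\"older and fractional Sobolev classes on the square.

The operator $U_t$ gains one derivative in $L^2$. Bernstein's argument therefore gives a bound uniform in $N$ when $s>d/2-1$, and it suggests growth of order $N^{\beta}$, with $\beta=d/2-1-s$, for smaller $s$. The main point of this paper is that the true order is $N^{d\beta}$.

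\subsection{Wave equation motivation}

For $f(y)=\sum_{k\in\Z^d}a_ke^{2\pi ik\cdot y}$, the solution of $u_{tt}=\Delta u$ with $u(\cdot,0)=0$ and $u_t(\cdot,0)=f$ is
$$
U_tf(y)=ta_0+\sum_{k\ne0}\frac{\sin(2\pi t|k|)}{2\pi|k|}\,a_ke^{2\pi ik\cdot y}.
$$
In dimension three, $U_tf(y)$ is $t$ times the mean of $f$ over the sphere of radius $t$ about $y$. Draw such a sphere about each of the $N^3$ grid points and thicken it to width $cN^{-3}$. The total volume is small, so one expects the shells to be nearly disjoint. A $C^s$ function can then take values of size $N^{-3s}$ on them, with a freely chosen sign on each shell. At time $t$ these signs arrive at the grid points. A sign pattern with flat spectrum, added to a constant, has Fourier ratio about $N^{3/2}N^{-3s}$. The frequencies responsible are near $N^3$, far above the resolution of the grid. Theorem \ref{thm:prescribe} makes this picture rigorous in every dimension $d\ge2$.

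The focusing of one shell at one point is familiar from the fixed-time $L^p$ theory of Peral \cite{Per} and Miyachi \cite{Miy}. Here we need to know how many points can be served at once.

\subsection{Heat equation motivation}

The heat snapshot $H_tf$ has Fourier coefficients $e^{-4\pi^2t|k|^2}a_k$. The bound in \cite[Theorem 4.13]{IIPY} is linear in $\|f\|_{C^2}/\|H_tf\|_{L^2}$. However, if the flow has reduced the $L^2$ norm by a factor of at most $\rho$, then frequencies much larger than $(t^{-1}\log\rho)^{1/2}$ carry almost none of what remains. This leads to a bound that is logarithmic in $\rho$ and needs no smoothness.

\subsection{Outlook: Remaining cases}

We do not treat data whose smoothness is measured in $L^p$ with $p<2$. The result for almost every time is proved for $d\ge3$ only. At the critical smoothness $s=d/2-1$ our Fourier ratio bound is sharp, but our recovery bound contains a factor $\log N$ that we do not show to be necessary.

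\subsection{Organization and main results}

Section \ref{sec:notation} fixes notation and Section \ref{sec:main} states the results. The main one is Theorem \ref{thm:wave}, the two-sided Fourier ratio estimate for waves. Its lower bound below the threshold comes from Theorem \ref{thm:prescribe}, which realizes any array as a snapshot. Theorem \ref{thm:time} describes typical and exceptional times, Theorem \ref{thm:heat} treats the heat equation, and Theorem \ref{thm:recovery} gives the minimax recovery error. The reconstruction procedure is described in Section \ref{sec:algorithm}, and the proofs are in Section \ref{sec:proofs}.

\section{Notation and discrete Fourier transform}\label{sec:notation}

Let $N\ge2$, $D=N^d$, $\T^d=\R^d/\Z^d$, and $e(u)=e^{2\pi iu}$. For $h:\Z_N^d\to\mathbb C$ put
$$
\widehat h(m)=D^{-1/2}\sum_{x}e(-x\cdot m/N)h(x),\qquad
\|h\|_N=D^{-1/2}\|\widehat h\|_2,\qquad
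\|h\|_{A_N}=D^{-1/2}\|\widehat h\|_1 .
$$
Thus $\|h\|_N$ is the root mean square of $h$, and for $h\ne0$,
\begin{equation}\label{eq:trivial}
1\le FR(h)=\frac{\|h\|_{A_N}}{\|h\|_N}\le D^{1/2}.
\end{equation}
We set $FR(0)=0$. When these norms are applied to a continuous function $F$ on $\T^d$, they refer to $h(x)=F(x/N)$. If $F(y)=\sum_kb_ke(k\cdot y)$ converges absolutely, then orthogonality of characters gives the aliasing identity
\begin{equation}\label{eq:alias}
D^{-1/2}\widehat h(m)=\sum_{k\equiv m\ (\mathrm{mod}\ N)}b_k .
\end{equation}
In particular $\|F\|_{A_N}\le\sum|b_k|$. If all frequencies of $F$ satisfy $|k|<N/2$, then equality holds, and also $\|F\|_N=\|F\|_{L^2}$.

The letter $\lambda$ always denotes one of $1,2,4,\dots$. Fix a nonnegative $\varphi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\Z}\varphi(2^{-j}r)=1$ for $r>0$. Let $P_\lambda$ be the Fourier multiplier $\varphi(|k|/\lambda)$, so that $f=a_0+\sum_\lambda P_\lambda f$.

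\begin{definition}[Smoothness classes]
For $s\in\R$, $2\le p\le\infty$, and a distribution $f$ on $\T^d$, let
$$
[f]_{s,p}=\sup_\lambda\lambda^s\|P_\lambda f\|_{L^p},\qquad \|f\|_{s,p}=|a_0|+[f]_{s,p}.
$$
The Besov space $B^s_{p,\infty}$ consists of those $f$ for which this norm is finite.
\end{definition}

The Sobolev space $W^{s,p}$ embeds in $B^s_{p,\infty}$, and we write $H^s=W^{s,2}$. For $s>0$ the space $C^s$ embeds in $B^s_{\infty,\infty}$, and the two coincide when $s$ is not an integer. Initial data are real unless stated otherwise. We use three parameters throughout:
$$
\beta=\frac d2-1-s,\qquad \alpha=\frac12-\frac1p,\qquad \Lambda=\Lambda(N,t)=N(1+Nt)^{d-1}.
$$
When $Nt\ge1$, the focusing frequency $\Lambda$ is comparable to $N^dt^{d-1}$.

\section{Main theorems}\label{sec:main}

\subsection{The sharp Fourier ratio of fixed-time wave snapshots}

\begin{definition}[Extremal Fourier ratio]
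For $t,\rho>0$, let $\mathcal R(N,t,\rho)$ be the supremum of $FR(g_t)$, where $g_t(x)=U_tf(x/N)$, over all real trigonometric polynomials $f$ with
\begin{equation}\label{eq:rho}
[f]_{s,p}\le\rho\,\|U_tf\|_{L^2}.
\end{equation}
\end{definition}

Since $t|a_0|\le\|U_tf\|_{L^2}$, using the full norm in \eqref{eq:rho} would change $\rho$ by at most $1/t$.

\begin{theorem}[Sharp Fourier ratio bound for wave snapshots on $\Z_N^d$]\label{thm:wave}
Let $d\ge2$, $2\le p\le\infty$, $s\in\R$, $N\ge2$, and $t,\rho>0$. If $\beta<\alpha$, set
$$
r_{N,t}=\min\{N^{d/2},\,1+\Phi\},\qquad
\Phi=\begin{cases}
\rho^{\,d/(2s+2)},&\beta<0,\\
\rho\log\Lambda,&\beta=0,\\
\rho\,\Lambda^{\beta},&\beta>0.
\end{cases}
$$
\begin{enumerate}
\item[(a)] If $\beta<\alpha$, then for every $f\in B^s_{p,\infty}$ satisfying \eqref{eq:rho} the function $U_tf$ is continuous and
$$
FR(g_t)\le C\,r_{N,t},
$$
where $C$ depends only on $d,s,p$.
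\item[(b)] If $\beta<\alpha$, then $\mathcal R(N,t,\rho)\ge c\,r_{N,t}$, where $c>0$ depends only on $d,s,p,t$. When $\beta>0$ and $Nt\ge1$, the constant $c$ is independent of $t$ as well.
\item[(c)] If $\beta\ge\alpha$ and $Nt\ge1$, then $\mathcal R(N,t,\rho)=N^{d/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Quantitative comparison for the wave equation]
Take $d=3$, $p=\infty$, $\rho\ge1$, and fix $t$. Up to constants, $\mathcal R(N,t,\rho)$ is the minimum of $N^{3/2}$ and
$$
\rho^{3/(2s+2)}\quad(s>\tfrac12),\qquad
\rho\log N\quad(s=\tfrac12),\qquad
\rho\,N^{3/2-3s}\quad(0<s<\tfrac12).
$$
So the hypothesis $f\in C^3$ in \eqref{eq:old} can be weakened to $f\in C^s$ exactly when $s>1/2$. For $C^3$ data we obtain, for all $N$ and $t$ and with an absolute constant,
$$
FR(g_t)\le C+C\left(\frac{\|f\|_{C^3}}{\|U_tf\|_{L^2}}\right)^{3/8}.
$$
The growth of the constants for large times is left aside in \cite{IIPY}. Theorem \ref{thm:wave} shows that there is no growth when $\beta<0$, and that the sharp factor is $t^{(d-1)\beta}$ when $0<\beta<\alpha$.
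\end{remark}

By a \emph{$\lambda$-block} we mean a trigonometric polynomial with frequencies in $\lambda/4<|k|<4\lambda$.

\begin{theorem}[Prescribing a snapshot on the whole grid]\label{thm:prescribe}
Let $d\ge2$. There are constants $C_0\ge1$ and $C$, depending only on $d$, with the following property. Let $Nt\ge1$ and $\lambda\ge C_0\Lambda$. For every $h:\Z_N^d\to\R$ there is a real $\lambda$-block $f$, depending linearly on $h$, such that $g_t=h$ and
$$
\|f\|_{L^p}\le C\,D^{1/2}\lambda^{1-d/2}(\lambda/\Lambda)^{\alpha}\|h\|_\infty,\qquad 2\le p\le\infty .
$$
\end{theorem}

\subsection{Typical and exceptional times}

The extremal data in Theorem \ref{thm:wave} depend on $N$ and $t$. We now fix the data and let both parameters vary.

\begin{theorem}[Dependence on the time of observation]\label{thm:time}
Let $d\ge3$ and $0<\beta<1/2$.
\begin{enumerate}
\item[(a)] If $f\in H^s$, then for almost every $t>0$ the function $U_tf$ is continuous and $FR(g_t)=o(N^\beta)$ as $N\to\infty$.
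\item[(b)] There is $f\in H^s$ with $\limsup_{N\to\infty}N^{-\beta}\sqrt{\log N}\,FR(g_t)>0$ for almost every $t>0$.
\item[(c)] There is $f\in B^s_{\infty,\infty}$ with $\limsup_{N\to\infty}N^{-d\beta}FR(g_t)>0$ for every $t$ in a dense $G_\delta$ subset of $(0,\infty)$.
\end{enumerate}
\end{theorem}

The function in (c) lies in $H^{s'}$ for all $s'<s$. Its growth exponent is therefore at most $\beta$ at almost every time and equal to $d\beta$ on a residual set of times.

\begin{corollary}[Comparison with the initial data]\label{cor:worse}
Let $d\ge4$ and $1/(d-1)<\beta<1/2$. For every $f\in B^s_{\infty,\infty}$ the array $g(x)=f(x/N)$ satisfies $FR(g)=O(N^{1+\beta})$. For the function in Theorem \ref{thm:time}(c) and a residual set of times,
$$
\limsup_{N\to\infty}\ N^{1-(d-1)\beta}\,\frac{FR(g_t)}{FR(g)}>0 .
$$
\end{corollary}

Thus the improvement under propagation observed in \cite{IIPY} can be reversed for rough data. For example, when $d=4$ and $1/2<s<2/3$, propagation raises the optimal growth exponent of the class $C^s$.

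\subsection{The sharp Fourier ratio of fixed-time heat snapshots}

\begin{theorem}[Sharp Fourier ratio bound for heat snapshots on $\Z_N^d$]\label{thm:heat}
Let $d\ge1$, $N\ge2$, $t>0$, and $\rho\ge2$. With $g_t(x)=H_tf(x/N)$,
$$
\sup\bigl\{FR(g_t):\ f\in L^2,\ \|f\|_{L^2}\le\rho\|H_tf\|_{L^2}\bigr\}
\asymp\min\Bigl\{N^{d/2},\ \Bigl(1+\frac{\log\rho}{t}\Bigr)^{d/4}\Bigr\},
$$
where the implied constants depend only on $d$.
\end{theorem}

\subsection{Optimal recovery from missing spatial samples}

We return to wave snapshots. A \emph{method with $M$ samples} chooses a possibly random set $X\subset\Z_N^d$ of at most $M$ points, independently of $f$. It returns an array $g^*$ that is a measurable, possibly randomized, function of $X$ and of the values of $g_t$ on $X$. Let
$$
\mathcal E(M,N)=\inf\ \sup_{\|f\|_{s,p}\le1}\bigl(\E\|g^*-g_t\|_N^2\bigr)^{1/2},
$$
where the infimum is over all such methods. Put
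\begin{equation}\label{eq:Theta}
\Theta=N^\beta\quad(\beta<0),\qquad\Theta=\log\Lambda\quad(\beta=0),\qquad\Theta=\Lambda^\beta\quad(\beta>0).
\end{equation}

\begin{theorem}[Minimax recovery of wave snapshots]\label{thm:recovery}
Let $d\ge2$, $2\le p\le\infty$, $\beta<\alpha$, and $t>0$. All constants below depend only on $d,s,p,t$.
\begin{enumerate}
\item[(a)] Let $1\le M\le D$ and let $X$ be a uniformly random set of $M$ grid points. For every $f\in B^s_{p,\infty}$, the procedure of Section \ref{sec:algorithm} satisfies
$$
\bigl(\E\|g^*-g_t\|_N^2\bigr)^{1/2}\le C\bigl(M^{-(s+1)/d}+\Theta N^{-d/2}\bigr)\|f\|_{s,p}.
$$
\item[(b)] Suppose that $\beta\ne0$. There is $c>0$ such that, for $1\le M\le cD$,
$$
\mathcal E(M,N)\asymp M^{-(s+1)/d}+N^{-d(1/2-\beta)}.
$$
\end{enumerate}
\end{theorem}

\begin{remark}[Sampling-rate comparison]
Let $d=3$, $f\in C^3$, and $\rho=\|f\|_{C^3}/\|U_tf\|_{L^2}\ge1$. An error of $\eps\|U_tf\|_{L^2}$ is reached with $O((\rho/\eps)^{3/4})$ samples, whereas \cite[Theorem 4.16]{IIPY} uses $(\rho/\eps)^2\log^2(\rho/\eps)\log N$. Our guarantee is in mean square and is for a different decoder. For $\beta<0$ it is the grid version of the known randomized rate for the Sobolev space $H^{s+1}$; see \cite{Kri}. The new range is $\beta>0$. There the full gain of one derivative survives in the first term, although the Fourier ratio is unbounded. Focusing produces the second term, a floor that no method with $M\le cD$ can pass.
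\end{remark}

\section{Reconstruction algorithm}\label{sec:algorithm}

We use Krieg's multilevel Monte Carlo method \cite{Kri} with the characters of $\Z_N^d$.

The method needs independent points, which can be obtained from $X$ as follows. Take independent uniform points $x_1,\dots,x_M$ and enlarge the set of their values, uniformly at random, to a set of $M$ elements. By symmetry this set is uniformly distributed. Given $X$, draw $(x_i)$ from its conditional law given that the enlarged set equals $X$. The resulting points lie in $X$ and, unconditionally, are independent and uniform.

Let $B=\lceil2^{2s+3}\rceil$ and $n_j=B2^{(j+1)d}$. Let $J\ge-1$ be the largest integer with $n_0+\dots+n_J\le M$. Then $2^{J+1}\le N$ and $2^{Jd}\ge cM$. Choose disjoint sets $I_j\subset\{1,\dots,M\}$ with $|I_j|=n_j$. Starting from $q_{-1}=0$, define
$$
q_j(x)=q_{j-1}(x)+\frac1{n_j}\sum_{i\in I_j}\bigl(g_t(x_i)-q_{j-1}(x_i)\bigr)\sum_{|k|<2^j}e\bigl(k\cdot(x-x_i)/N\bigr),\qquad0\le j\le J,
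$$
and return $g^*=q_J$. The output is real and linear in the observed values.

\section{Proofs}\label{sec:proofs}

Constants may depend on $d,s,p$ and the fixed cutoffs. They depend on $t$ only where we say so. We assume $d\ge2$ except in the proof of Theorem \ref{thm:heat}. The main ingredients are a standard bound for the wave kernel and an estimate for the overlap of spherical shells centered on a lattice.

\subsection{Kernel bounds}

For $y\in\R^d$ and $t\ge0$ let
$$
w_{\lambda,t}(y)=\bigl(1+\lambda\bigl||y|-t\bigr|\bigr)^{-2d-1},
\qquad\text{so that}\qquad
\int_{\R^d}w_{\lambda,t}\le C\lambda^{-d}(1+\lambda t)^{d-1}.
$$

\begin{lemma}[Localized wave kernel]\label{lem:kernel}
For $a\in C_c^\infty(0,\infty)$ and $\tau\in\R$,
$$
\Bigl|\int_{\R^d}a(|\xi|/\lambda)\,e(y\cdot\xi+\tau|\xi|)\,d\xi\Bigr|
\le C_a\lambda^d(1+\lambda|\tau|)^{-(d-1)/2}\,w_{\lambda,|\tau|}(y).
$$
\end{lemma}

\begin{proof}
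By scaling we may take $\lambda=1$. The integral equals $\int a(r)r^{d-1}\widehat\sigma(r|y|)e(\tau r)\,dr$, where $\widehat\sigma$ is the radial profile of the Fourier transform of surface measure on the unit sphere. If $|y|\le1$, integration by parts gives $C_L(1+|\tau|)^{-L}$ for every $L$, which suffices. For $u$ bounded away from zero we have $\widehat\sigma(u)=\sum_\pm b_\pm(u)e(\pm u)$ with $|b_\pm^{(j)}(u)|\le C_ju^{-(d-1)/2-j}$; see \cite[Section 1.2]{Sog}. If $|y|\ge1$, integration by parts therefore gives $C_L|y|^{-(d-1)/2}(1+||y|-|\tau||)^{-L}$. Now use $1+|\tau|\le(1+|y|)(1+||y|-|\tau||)$.
\end{proof}

Fix $\psi\in C_c^\infty(1/4,4)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/2,2]$. Let $\widetilde P_\lambda$ be the multiplier $\psi(|k|/\lambda)$, so that $\widetilde P_\lambda P_\lambda=P_\lambda$. By Poisson summation and the case $\tau=0$ of the lemma, $P_\lambda$ and $\widetilde P_\lambda$ are uniformly bounded on $L^p(\T^d)$. Each $P_\lambda$ annihilates the blocks at all but five scales. Hence, if $f_\lambda$ is a $\lambda$-block for each $\lambda$, then
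\begin{equation}\label{eq:blocks}
\Bigl[\sum_\lambda f_\lambda\Bigr]_{s,p}\le C\sup_\lambda\lambda^s\|f_\lambda\|_{L^p}.
\end{equation}
Define the real, even functions
$$
\kappa_\lambda(y)=\int_{\R^d}\psi(|\xi|/\lambda)\frac{\sin(2\pi t|\xi|)}{2\pi|\xi|}e(y\cdot\xi)\,d\xi,
\qquad K_\lambda(y)=\sum_{n\in\Z^d}\kappa_\lambda(y+n).
$$
Then $U_t\widetilde P_\lambda F=K_\lambda*F$, and the Fourier coefficients $\widehat K_\lambda(k)$ are $O(1/\lambda)$. Lemma \ref{lem:kernel} and Parseval's identity give
\begin{gather}
|\kappa_\lambda|\le C\lambda^{d-1}(1+\lambda t)^{-(d-1)/2}w_{\lambda,t},\label{eq:kappa}\\
\|K_\lambda\|_{L^1(\T^d)}\le C\lambda^{-1}(1+\lambda t)^{(d-1)/2},\qquad
\|K_\lambda\|_{L^2(\T^d)}\le C\lambda^{d/2-1}.\label{eq:K}
\end{gather}
If $\lambda t\ge1$, then $\int_1^2\sin^2(2\pi\lambda tr)\,dr\ge1/4$, and so by Plancherel's theorem
\begin{equation}\label{eq:kappalower}
\|\kappa_\lambda\|_{L^2(\R^d)}^2\ge c\lambda^{d-2}.
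\end{equation}

\subsection{Lattice sums of spherical shells}

We measure disjointness by summing pairwise intersections, as in C\'ordoba's $L^2$ method \cite{Cor}.

\begin{lemma}[Overlap of shells]\label{lem:overlap}
Let $Nt\ge1$ and $\lambda\ge N$. Put $\Gamma=N^{-1}\Z^d$, $w=w_{\lambda,t}$, $v=t^{d-1}/\lambda$, and $V=Dv$. Then $\int w\le Cv$, $V\le\Lambda/\lambda\le2^{d-1}V$, and
$$
\Omega:=\sum_{z\in\Gamma\setminus\{0\}}\int_{\R^d}w(y)w(y-z)\,dy\le Cv\,(V^{1/2}+V).
$$
\end{lemma}

\begin{proof}
The first two assertions are immediate. For the third, dilate by $N$. The lattice becomes $\Z^d$, the radius becomes $R=Nt\ge1$, the width becomes $\delta=N/\lambda\le1$, and $V=\delta R^{d-1}$. The shell $S_\eta=\{y:||y|-R|\le\eta\}$ has measure $|S_\eta|\asymp\eta(R+\eta)^{d-1}$. We claim that, for every $\eta>0$,
\begin{equation}\label{eq:shells}
\sum_{z\in\Z^d\setminus\{0\}}|S_\eta\cap(S_\eta+z)|\le C\bigl(|S_\eta|^{3/2}+|S_\eta|^2\bigr).
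\end{equation}

If $\eta\ge1/100$, each point lies in at most $|S_{\eta+\sqrt d}|\le C|S_\eta|$ lattice translates of $S_\eta$, and \eqref{eq:shells} follows.

Let $\eta<1/100$ and fix $r$ with $|r-R|\le\eta$. Let $m(z)$ be the normalized measure of the set of unit vectors $\theta$ with $r\theta-z\in S_\eta$. For such $\theta$ we have $|z|\le2R+1$ and $\bigl||r\theta-z|^2-r^2\bigr|\le6r\eta$. Thus $u=\theta\cdot z/|z|$ satisfies
\begin{equation}\label{eq:u}
\Bigl|u-\frac{|z|}{2r}\Bigr|\le\frac{3\eta}{|z|}.
\end{equation}
The variable $u$ has density $c_d(1-u^2)^{(d-3)/2}$. For $d\ge3$ this density is bounded, so $m(z)\le C\eta/|z|$ and $\sum_{z\ne0}m(z)\le C\eta R^{d-1}$.

For $d=2$, first suppose that $1\le|z|\le2R-1$. Then $|z|(2R-|z|)\ge R$, and \eqref{eq:u} gives $u\ge-3/100$ and
$$
1-u\ge\frac{2R-|z|}{3R}-\frac{3\eta}{|z|}\ge\frac{2R-|z|}{6R}.
$$
Hence $m(z)\le C\eta|z|^{-1}R^{1/2}(2R-|z|)^{-1/2}$. There are $O(n)$ lattice points with $n\le|z|<n+1$, so these $z$ contribute at most $C\eta R^{1/2}\sum_{1\le n\le2R-1}(2R-n)^{-1/2}\le C\eta R$. There remain $O(R)$ points with $2R-1<|z|\le2R+1$. For each of them, \eqref{eq:u} confines $u$ to an interval of length at most $6\eta/R$, so $m(z)\le C(\eta/R)^{1/2}$. Together they contribute at most $C(\eta R)^{1/2}$.

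In every dimension we have shown that $\sum_{z\ne0}m(z)\le C(|S_\eta|^{1/2}+|S_\eta|)$. Integrating in $r$ proves \eqref{eq:shells}.

In the dilated variables, consider the least $i\ge0$ for which $y$ and $y-z$ both lie in $S_{2^i\delta}$. This shows that
$$
w(y)w(y-z)\le C\sum_{i\ge0}2^{-(2d+1)i}\,\mathbf 1_{S_{2^i\delta}}(y)\mathbf 1_{S_{2^i\delta}}(y-z).
$$
Since $|S_{2^i\delta}|\le C2^{id}V$, \eqref{eq:shells} yields $D\Omega\le C(V^{3/2}+V^2)$, as required.
\end{proof}

\begin{lemma}[Energy of the periodic kernel]\label{lem:energy}
For every $t>0$ there is $\lambda_0=\lambda_0(d,t)\ge\max\{1,1/t\}$ such that $\|K_\lambda\|_{L^2(\T^d)}^2\ge c\lambda^{d-2}$ for all $\lambda\ge\lambda_0$.
\end{lemma}

\begin{proof}
We have $\|K_\lambda\|_{L^2}^2=\sum_{n\in\Z^d}\int\kappa_\lambda(y)\kappa_\lambda(y-n)\,dy$. Apply Lemma \ref{lem:overlap} with $N=\max\{2,\lceil1/t\rceil\}$ and note that $\Z^d\subset\Gamma$. By \eqref{eq:kappa}, the terms with $n\ne0$ total at most $C\lambda^{d-2}(V^{1/2}+V)$ in absolute value, and $V\to0$ as $\lambda\to\infty$. The term $n=0$ is bounded below by \eqref{eq:kappalower}.
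\end{proof}

\subsection{Decay propositions}

Write $u_\lambda=U_tP_\lambda f=K_\lambda*P_\lambda f$.

\begin{proposition}[Decay of dyadic pieces on the grid]\label{prop:decay}
Suppose that $[f]_{s,p}\le1$. Then
\begin{gather}
\|u_\lambda\|_{L^2}\le C\lambda^{-s-1},\qquad
\|u_\lambda\|_{A_N}\le C\lambda^{d/2}\|u_\lambda\|_{L^2}\le C\lambda^\beta,\label{eq:d1}\\
\|u_\lambda\|_N\le CD^{-1/2}\lambda^\beta\min\{1,\Lambda/\lambda\}^{\alpha}\qquad(\lambda\ge N).\label{eq:d2}
\end{gather}
If $\beta<\alpha$, then $\sum_\lambda u_\lambda$ converges uniformly on $\T^d$, locally uniformly in $t$, and for every $L>0$,
\begin{equation}\label{eq:tail}
\sum_{\lambda\ge L}\|u_\lambda\|_N\le C\bigl(L^{-s-1}+\Theta D^{-1/2}\bigr),
\end{equation}
with $\Theta$ as in \eqref{eq:Theta}.
\end{proposition}

\begin{proof}
The bounds \eqref{eq:d1} follow from $\|P_\lambda f\|_{L^2}\le\|P_\lambda f\|_{L^p}$ and the Cauchy--Schwarz inequality.

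A residue class modulo $N$ contains at most $C(1+\lambda/N)^d$ frequencies of $K_\lambda$. By \eqref{eq:alias} and Cauchy--Schwarz,
\begin{equation}\label{eq:L2grid}
\|K_\lambda*F\|_N\le C(1+\lambda/N)^{d/2}\lambda^{-1}\|F\|_{L^2}.
\end{equation}
For $\lambda\ge N$ the factor on the right is at most $CD^{-1/2}\lambda^{d/2-1}$, which proves \eqref{eq:d2} when $\lambda\le\Lambda$. For $\lambda\ge N$ we also have $(1+\lambda t)^{d-1}\le\lambda^{d-1}\Lambda/D$, so \eqref{eq:K} gives
$$
\|K_\lambda*F\|_N\le\|K_\lambda\|_{L^1}\|F\|_{L^\infty}\le CD^{-1/2}\lambda^{d/2-1}(\Lambda/\lambda)^{1/2}\|F\|_{L^\infty}.
$$
By the Riesz--Thorin theorem, the norm from $L^p$ is at most $CD^{-1/2}\lambda^{d/2-1}(\Lambda/\lambda)^\alpha$. This completes the proof of \eqref{eq:d2}.

Let $\beta<\alpha$, so that $s+1>0$. H\"older's inequality and \eqref{eq:K} give
$$
\|u_\lambda\|_{L^\infty}\le\|K_\lambda\|_{L^1}^{2\alpha}\|K_\lambda\|_{L^2}^{1-2\alpha}\lambda^{-s}\le C(1+t)^{(d-1)\alpha}\lambda^{\beta-\alpha},
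$$
which is summable. For \eqref{eq:tail}, use $\|u_\lambda\|_N\le C\lambda^{-s-1}$ from \eqref{eq:L2grid} when $\lambda<N$, and note that $\sum_{\lambda\ge N}\lambda^\beta\min\{1,\Lambda/\lambda\}^\alpha\le C\Theta$.
\end{proof}

The next estimate is a localized Strichartz inequality, proved by the usual $TT^*$ argument; compare \cite{KT}, and \cite{KKS} for estimates in amalgam norms. It controls all grids of comparable size at once.

\begin{proposition}[Decay on average in time]\label{prop:time}
Let $d\ge3$, let $1\le n\le\lambda$ be an integer, and partition $\T^d$ into half-open cubes $Q$ of side $1/n$. For every interval $I$ of length one,
$$
\int_I\sum_Q\sup_Q|U_tP_\lambda f|^2\,dt\le Cn\lambda^{d-3}\log(2\lambda/n)\,\|P_\lambda f\|_{L^2}^2 .
$$
\end{proposition}

\begin{proof}
Write $U_tP_\lambda f=\sum_\pm e^{\pm it\sqrt{-\Delta}}\widetilde P_\lambda F_\pm$ with $\|F_\pm\|_{L^2}\le C\lambda^{-1}\|P_\lambda f\|_{L^2}$, and split $I$ into $n$ intervals $I'$ of length $1/n$. By monotone convergence we may take each supremum over a finite subset of $Q$, and then attain it at a measurable point $y_Q(t)\in Q$. It suffices to show that the operator
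$$
TF(Q,t)=\bigl(e^{\pm it\sqrt{-\Delta}}\widetilde P_\lambda F\bigr)(y_Q(t)),
$$
from $L^2(\T^d)$ to $L^2(I';\ell^2)$, satisfies $\|TT^*\|\le C\lambda^{d-1}\log(2\lambda/n)$.

The kernel of $TT^*$ is $W(y_Q(t)-y_{Q'}(t'),t-t')$, where $W(y,\tau)=\sum_k\psi(|k|/\lambda)^2e(k\cdot y\pm\tau|k|)$. For $|\tau|\le1/n$ we have $1+\lambda||y|-|\tau||\ge(1+n|y|)/2$. Since $d\ge3$, Poisson summation and Lemma \ref{lem:kernel} give
$$
|W(y,\tau)|\le C\lambda^d(1+\lambda|\tau|)^{-1}\sum_{\ell\in\Z^d}(1+n|y+\ell|)^{-2d-1}.
$$
For fixed $t'$, the points $y_{Q'}(t')-\ell$ lie one in each cube of a tiling of $\R^d$ by cubes of side $1/n$. The sum over $Q'$ and $\ell$ of the last factor is therefore bounded by a constant. Also $\int_{I'}(1+\lambda|t-t'|)^{-1}dt'\le2\lambda^{-1}\log(2\lambda/n)$. The kernel is Hermitian, so Schur's test finishes the proof.
\end{proof}

\subsection{Construction of focusing data}

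\begin{proof}[Proof of Theorem \ref{thm:prescribe}]
We use the notation of Lemma \ref{lem:overlap}, and put $\kappa=\kappa_\lambda$ and $\omega=(\lambda/t)^{(d-1)/2}$. Then $V\le1/C_0$ and $\omega^2v=\lambda^{d-2}$. By \eqref{eq:kappa} and \eqref{eq:kappalower}, $|\kappa|\le C\omega w$ and $\int\kappa^2\ge c\omega^2v$.

Let $S=\{y:\lambda||y|-t|\le A\}$. Outside $S$ we have $w\le1/A$, so $\int_{S^c}\kappa^2\le C\omega^2v/A$. Fix $A=A(d)$ so large that $S$ carries half of $\int\kappa^2$. Since $|\kappa|\le C\omega$, we obtain
$$
\int_S|\kappa|\ge c_1\omega v,\qquad|S|\le Cv,\qquad w\ge c\ \text{ on }S.
$$
Remove the overlaps by setting $E=S\setminus\bigcup_{z\in\Gamma\setminus\{0\}}(S+z)$. The sets $E+z$, $z\in\Gamma$, are pairwise disjoint, and $|S\setminus E|\le C\Omega$. For $z\in\Gamma$ let
$$
\gamma(z)=\int_E\kappa(y-z)\operatorname{sgn}\kappa(y)\,dy .
$$
Then $\gamma(0)\ge c_1\omega v-C\omega\Omega$ and $\sum_{z\ne0}|\gamma(z)|\le C\omega\Omega$. By Lemma \ref{lem:overlap}, $\Omega\le CvC_0^{-1/2}$. For $C_0=C_0(d)$ large, it follows that
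$$
\gamma(0)-\sum_{z\ne0}|\gamma(z)|\ge\frac{c_1}2\,\omega v .
$$
Convolution with $\gamma$ is therefore invertible, by a Neumann series, on the real $\Z^d$-periodic functions on $\Gamma$. So there is a unique such function $\nu$ with $(\gamma*\nu)(x/N)=h(x)$ for all $x$. It is linear in $h$, and $\|\nu\|_\infty\le C\|h\|_\infty/(\omega v)$.

Define the periodic functions
$$
F(y)=\sum_{z\in\Gamma}\nu(z)\,(\mathbf 1_E\operatorname{sgn}\kappa)(y-z),\qquad f=\widetilde P_\lambda F .
$$
Since $\kappa$ is even, $U_tf(x/N)=\int_{\R^d}\kappa(x/N-y)F(y)\,dy=(\gamma*\nu)(x/N)=h(x)$. By disjointness $|F|\le\|\nu\|_\infty$, and $F$ vanishes outside a subset of $\T^d$ of measure $D|E|\le CV$. Finally $\omega v=\lambda^{d/2-1}D^{-1/2}V^{1/2}$, so
$$
\|f\|_{L^p}\le CV^{1/p}\|\nu\|_\infty\le CD^{1/2}\lambda^{1-d/2}V^{-\alpha}\|h\|_\infty .
$$
As $V\asymp\Lambda/\lambda$, this is the stated bound.
\end{proof}

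We record a consequence. Suppose that $Nt\ge1$, and take the least $\lambda\ge C_0\Lambda$. By \eqref{eq:blocks} there is $c_2>0$ such that every real $h$ with
\begin{equation}\label{eq:delta}
\|h\|_\infty\le\delta_{N,t}:=c_2\Lambda^\beta D^{-1/2}
\end{equation}
is the discretized snapshot of a $\lambda$-block $f$ with $[f]_{s,p}\le[f]_{s,\infty}\le1$. If $h$ takes the values $\pm\delta_{N,t}$ with independent random signs, then Khintchine's inequality gives $\E|\widehat h(m)|\ge c\delta_{N,t}$ for each $m$. Hence some such $h$ satisfies
\begin{equation}\label{eq:flat}
\|h\|_N=\delta_{N,t},\qquad\|h\|_{A_N}\ge c_3\Lambda^\beta .
\end{equation}

For $\beta\le0$ we need frequencies at which the shells are not disjoint. There we replace exact interpolation by duality.

\begin{proposition}[Adding the contributions of several scales]\label{prop:scales}
Fix $t>0$ and let $N\ge\lambda_0$. Let $\mathcal L$ be a set of dyadic numbers in $[\lambda_0,N/8]\cup[N,N^d]$. There is a real function $f$, which is a sum of $\lambda$-blocks with $\lambda\in\mathcal L$, such that
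$$
[f]_{s,\infty}\le1,\qquad\|g_t\|_{A_N}\ge c\sum_{\lambda\in\mathcal L}\lambda^\beta .
$$
The constants here and in the proof may depend on $t$.
\end{proposition}

\begin{proof}
For $\lambda\in\mathcal L$ let $Z_\lambda(y)=\|K_\lambda(\cdot-y)\|_N^2$. By Lemma \ref{lem:energy}, $\int_{\T^d}Z_\lambda=\|K_\lambda\|_{L^2}^2\ge c\lambda^{d-2}$. We claim that $\int_{\T^d}Z_\lambda^2\le C\lambda^{2d-4}$.

If $\lambda\le N/8$, there is no aliasing and $Z_\lambda$ is the constant $\|K_\lambda\|_{L^2}^2$, so the claim follows from \eqref{eq:K}. Let $N\le\lambda\le N^d$, and use the notation of Lemma \ref{lem:overlap}. Since $\sum_{n\in\Z^d}w(y+n)\le C$, \eqref{eq:kappa} gives $|K_\lambda(y)|^2\le C\lambda^{d-1}\sum_nw(y+n)$. Thus $Z_\lambda(y)\le C\lambda^{d-1}D^{-1}\sum_{z\in\Gamma}w(y-z)$. Moreover,
$$
\int_{\T^d}\Bigl(\sum_{z\in\Gamma}w(y-z)\Bigr)^2dy=D\Bigl(\int_{\R^d}w^2+\Omega\Bigr)\le C(V+V^2)\le CV^2,
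$$
because $V\ge t^{d-1}$. As $V/D=t^{d-1}/\lambda$, the claim follows.

H\"older's inequality $\int Z_\lambda\le(\int Z_\lambda^{1/2})^{2/3}(\int Z_\lambda^2)^{1/3}$ now gives $\int Z_\lambda^{1/2}\ge c\lambda^{d/2-1}$.

Take independent random signs $\eps_m$, $m\in\Z_N^d$, and put $\ell(h)=D^{-1/2}\sum_m\eps_m\widehat h(m)$. Then $|\ell(h)|\le\|h\|_{A_N}$, and $\E|\ell(h)|\ge c\|h\|_N$ by Khintchine's inequality. Let $G_\lambda(y)$ be the value of $\ell$ on the array $x\mapsto K_\lambda(x/N-y)$. Then $\E\|G_\lambda\|_{L^1}\ge c\int Z_\lambda^{1/2}\ge c\lambda^{d/2-1}$, so the signs can be fixed in such a way that
$$
\sum_{\lambda\in\mathcal L}\lambda^{-s}\|G_\lambda\|_{L^1}\ge c\sum_{\lambda\in\mathcal L}\lambda^\beta .
$$
Choose $F_\lambda$ with $|F_\lambda|=1$ and $F_\lambda G_\lambda=|G_\lambda|$, and let $f=\sum_{\lambda\in\mathcal L}\lambda^{-s}\widetilde P_\lambda F_\lambda$. Then $\ell(g_t)$ equals the left side of the last display, and $[f]_{s,\infty}\le C$ by \eqref{eq:blocks}. All the operators involved commute with complex conjugation. So a constant multiple of $\operatorname{Re}f$ or of $\operatorname{Im}f$ has the required properties.
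\end{proof}

\subsection{Fourier ratio theorems}

\begin{proof}[Proof of Theorem \ref{thm:wave}]
(a) Continuity is part of Proposition \ref{prop:decay}. We may assume that $U_tf\ne0$ and normalize so that $\|U_tf\|_{L^2}=1$. Then $[f]_{s,p}\le\rho$ and $|ta_0|\le1$. Write $U_tf=u^\flat+u^\sharp$, where $u^\sharp=\sum_{\lambda>N/4}u_\lambda$. The frequencies of $u^\flat$ satisfy $|k|<N/2$, so $\|u^\flat\|_N=\|u^\flat\|_{L^2}$. Since $N^{-s-1}=N^\beta D^{-1/2}\le C\Theta D^{-1/2}$, \eqref{eq:d1} and \eqref{eq:tail} give
$$
\|u^\sharp\|_{L^2}+\|u^\sharp\|_N\le C_1\rho\,\Theta D^{-1/2},
\qquad\text{and hence}\qquad
\|g_t\|_N\ge1-C_1\rho\,\Theta D^{-1/2}.
$$

Suppose first that $C_1\rho\,\Theta>D^{1/2}/2$. Then $D^{1/2}\le C\Phi$. For $\beta\ge0$ this holds because $\Phi=\rho\,\Theta$, and for $\beta<0$ because $\rho\ge cN^{s+1}$. In this case \eqref{eq:trivial} already proves the assertion.

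Otherwise $\|g_t\|_N\ge1/2$, and by \eqref{eq:trivial} it suffices to show that $\|g_t\|_{A_N}\le1+C\Phi$. For $\beta\ge0$,
$$
\|g_t\|_{A_N}\le1+C\rho\sum_{\lambda\le N/4}\lambda^\beta+D^{1/2}\|u^\sharp\|_N\le1+C\rho\,\Theta .
$$
For $\beta<0$, combine \eqref{eq:d1} with $\|u_\lambda\|_{L^2}\le1$ to get
$$
\|g_t\|_{A_N}\le1+C\sum_\lambda\min\{\lambda^{d/2},\rho\lambda^\beta\}\le1+C\rho^{\,d/(2s+2)},
$$
where we summed two geometric series that meet at $\rho^{1/(s+1)}$.

(b) Constant data show that $\mathcal R\ge1$. It therefore suffices to prove $\mathcal R\ge c\min\{D^{1/2},\Phi\}$. When $c$ may depend on $t$, we may also assume that this minimum, and hence $N$, exceeds any given constant depending on $t$.

Let $f_1$ be a real trigonometric polynomial with mean zero and $[f_1]_{s,p}\le1$, and let $h$ be its discretized snapshot. Both functions $f_1\pm1/(\rho t)$ satisfy \eqref{eq:rho}, and their discretized snapshots are $h\pm1/\rho$. By the triangle inequality, one of these has $A_N$ norm at least $\|h\|_{A_N}$. Therefore
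\begin{equation}\label{eq:addconstant}
\mathcal R\ge\frac{\|h\|_{A_N}}{\rho^{-1}+\|h\|_N}.
\end{equation}
(The examples in \cite[Remark 3.7]{AHIMP} also add a spectrally flat array to a constant.)

If $\beta>0$ and $Nt\ge1$, insert \eqref{eq:flat} in \eqref{eq:addconstant}. This gives $\mathcal R\ge c\min\{D^{1/2},\rho\Lambda^\beta\}$ with $c$ independent of $t$.

If $\beta=0$, apply Proposition \ref{prop:scales} with all dyadic numbers in $[N,N^d]$. Then $\|h\|_{A_N}\ge c\log N$. The pieces $P_\lambda f_1$ vanish for $\lambda\le N/8$, so \eqref{eq:tail} gives $\|h\|_N\le CD^{-1/2}\log\Lambda$. Since $\log\Lambda\asymp\log N$ for fixed $t$, \eqref{eq:addconstant} gives the assertion.

If $\beta<0$, let $\lambda$ be the largest dyadic number not exceeding $\min\{\rho^{1/(s+1)},N/8\}$. By the reduction above we may assume that it exists and that $\lambda\ge\lambda_0$. Proposition \ref{prop:scales} with $\mathcal L=\{\lambda\}$ gives $\|h\|_{A_N}\ge c\lambda^\beta$, while $\|h\|_N=\|U_tf_1\|_{L^2}\le C\lambda^{-s-1}$. Since $\rho^{-1}\le\lambda^{-s-1}$, \eqref{eq:addconstant} gives $\mathcal R\ge c\lambda^{d/2}\ge c\min\{D^{1/2},\Phi\}$.

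(c) Apply Theorem \ref{thm:prescribe} to $h=\mathbf 1_{\{0\}}-1$. For each $\lambda\ge C_0\Lambda$ we obtain a $\lambda$-block $f_\lambda$ with discretized snapshot $h$ and
$$
\lambda^s\|f_\lambda\|_{L^p}\le CD^{1/2}\Lambda^{-\alpha}\lambda^{\alpha-\beta}\le CD^{1/2}.
$$
Let $f$ be $1/t$ plus the average of $n$ of these blocks at distinct scales. By \eqref{eq:blocks}, $[f]_{s,p}\le CD^{1/2}/n$, while $\|U_tf\|_{L^2}\ge1$. Thus \eqref{eq:rho} holds for large $n$. The discretized snapshot is $\mathbf 1_{\{0\}}$, whose Fourier ratio is $D^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
(a) Let $b_\lambda=\lambda^s\|P_\lambda f\|_{L^2}$, so that $\sum b_\lambda^2\le C\|f\|_{H^s}^2$, and fix a unit interval $I$. Proposition \ref{prop:time} with $n=1$ bounds the $L^2(I;L^\infty)$ norm of $u_\lambda$ by $C\lambda^{\beta-1/2}(\log2\lambda)^{1/2}b_\lambda$. This is summable, so for almost every $t$ the series $\sum u_\lambda$ converges uniformly.

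For dyadic $n\ge2$ put
$$
m_n(t)=n^{-\beta}\sum_\lambda\max_{n\le N<2n}\|u_\lambda\|_{A_N}.
$$
For $\lambda<n$ we use $\|u_\lambda\|_{A_N}\le C\lambda^\beta b_\lambda$. For $\lambda\ge n$, note that each cube of side $1/n$ contains at most $2^d$ grid points. By \eqref{eq:trivial},
$$
\|u_\lambda\|_{A_N}^2\le\sum_x|u_\lambda(x/N)|^2\le2^d\sum_Q\sup_Q|u_\lambda|^2\qquad(n\le N<2n).
$$
By Proposition \ref{prop:time}, the contribution of this $\lambda$ to $\|m_n\|_{L^2(I)}$ is at most a constant times $(n/\lambda)^{1/2-\beta}\log^{1/2}(2\lambda/n)\,b_\lambda$. Fixing $0<\theta<\min\{\beta,1/2-\beta\}$, we obtain
\begin{equation}\label{eq:mn}
\|m_n\|_{L^2(I)}\le C\sum_\lambda\min\{\lambda/n,n/\lambda\}^\theta\,b_\lambda .
\end{equation}
Young's inequality gives $\int_I\sum_nm_n(t)^2\,dt<\infty$. Hence $m_n(t)\to0$ for almost every $t$, and then $\|g_t\|_{A_N}=o(N^\beta)$. By continuity, $\|g_t\|_N\to\|U_tf\|_{L^2}$. If this limit is positive, (a) follows, and if it is zero, then $FR(g_t)=0$.

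(b) Let $\lambda_i=2^{4i^2}$, $N_i=8\lambda_i$, and
$$
f=\sum_{i\ge1}f_i,\qquad f_i(y)=i^{-1}\lambda_i^{-s-d/2}\sum_k\psi(|k|/\lambda_i)e(k\cdot y).
$$
The $f_i$ have disjoint spectra and $\|f_i\|_{H^s}\le C/i$, so $f\in H^s$. Since $|\widehat K_\lambda|\le C/\lambda$, Lemma \ref{lem:energy} gives $\sum_k|\widehat K_\lambda(k)|\ge c\lambda^{d-1}$ for $\lambda\ge\lambda_0$. The frequencies of $f_1,\dots,f_i$ satisfy $|k|<N_i/2$. Hence, for each $t>0$ and all large $i$,
$$
\|U_t(f_1+\dots+f_i)\|_{A_{N_i}}\ge cN_i^\beta/i .
$$
Apply \eqref{eq:mn} with $n=N_i$ to the function $\sum_{l>i}f_l$. It shows that $N_i^{-\beta}\|U_t\sum_{l>i}f_l\|_{A_{N_i}}$ has $L^2(I)$ norm at most $C(\lambda_i/\lambda_{i+1})^\theta\le C2^{-8\theta i}$. This quantity is therefore $o(1/i)$ for almost every $t$. For almost every $t$ we conclude that $\|g_t\|_{A_{N_i}}\ge cN_i^\beta/i$ for large $i$, while $\|g_t\|_{N_i}\le\|U_tf\|_{L^\infty}<\infty$. It remains to note that $i\asymp\sqrt{\log N_i}$.

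(c) Here $p=\infty$. Let $(t_i)$ list the positive rationals, each infinitely often. Choose increasing integers $N_i\ge\max\{2,1/t_i\}$ so that $\Lambda_i=\Lambda(N_i,t_i)$ satisfies $\Lambda_{i+1}\ge B_0\Lambda_i$, where $B_0$ is a large constant. By \eqref{eq:flat} there are $\lambda_i$-blocks $f_i$, with $\lambda_i\asymp\Lambda_i$, such that $[f_i]_{s,\infty}\le1$ and $\|U_{t_i}f_i\|_{A_{N_i}}\ge c_3\Lambda_i^\beta$. Their sum $f$ belongs to $B^s_{\infty,\infty}$. By \eqref{eq:d1} for $l<i$, and by \eqref{eq:d2} and \eqref{eq:trivial} for $l>i$,
$$
\sum_{l\ne i}\|U_{t_i}f_l\|_{A_{N_i}}\le C\sum_{l<i}\Lambda_l^\beta+C\Lambda_i^{1/2}\sum_{l>i}\Lambda_l^{\beta-1/2}\le C\bigl(B_0^{-\beta}+B_0^{\beta-1/2}\bigr)\Lambda_i^\beta .
$$
None of these constants depends on the times, so we can fix $B_0$ to make the right side less than $c_3\Lambda_i^\beta/2$. Then each set
$$
O_n=\bigl\{t>0:\ \|U_tf\|_{A_N}>\tfrac12c_3\Lambda(N,t)^\beta\ \text{ for some }N>n\bigr\}
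$$
contains all positive rationals. It is open, since $U_tf(y)$ is continuous in $(y,t)$ by Proposition \ref{prop:decay}. The set $\bigcap_nO_n$ is the required dense $G_\delta$, because $\|g_t\|_N\le\|U_tf\|_{L^\infty}$ and $\Lambda\ge t^{d-1}N^d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worse}]
Here $0<s<d/2$, so $f$ is continuous and $\|g\|_N\to\|f\|_{L^2}$. By Cauchy--Schwarz for $\lambda\le N$ and by \eqref{eq:trivial} for $\lambda>N$,
$$
\|g\|_{A_N}\le|a_0|+C[f]_{s,\infty}\Bigl(\sum_{\lambda\le N}\lambda^{d/2-s}+D^{1/2}\sum_{\lambda>N}\lambda^{-s}\Bigr)\le C\|f\|_{s,\infty}N^{1+\beta}.
$$
This proves the first assertion, and the second follows from Theorem \ref{thm:time}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heat}]
Put $L=1+(t^{-1}\log\rho)^{1/2}$. We must show that the supremum is comparable to $\min\{N,L\}^{d/2}$. Normalize so that $\|H_tf\|_{L^2}=1$, and let $b_k=e^{-4\pi^2t|k|^2}a_k$. If $|k|=rL$ with $r\ge1$, then $|b_k|^2\le\rho^{-8\pi^2r^2}|a_k|^2\le2^{-r^2}\rho^{-2}|a_k|^2$. Since $\sum|b_k|^2=1$ and $\sum|a_k|^2\le\rho^2$, it follows that
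\begin{equation}\label{eq:heatweight}
\sum_k|b_k|^2(1+|k|/L)^{2d}\le C.
\end{equation}
By Cauchy--Schwarz, $\|g_t\|_{A_N}\le\sum|b_k|\le CL^{d/2}$.

Let $u^\sharp$ be the part of $H_tf$ with frequencies $|k|\ge N/2$. In each residue class modulo $N$, the sum of $|k|^{-2d}$ over these frequencies is at most $CN^{-2d}$. So \eqref{eq:alias}, \eqref{eq:heatweight}, and Cauchy--Schwarz give $\|u^\sharp\|_N+\|u^\sharp\|_{L^2}\le C(L/N)^d$. If $N$ exceeds a large constant times $L$, then $\|g_t\|_N\ge1/2$ and $FR(g_t)\le CL^{d/2}$. Otherwise the upper bound follows from \eqref{eq:trivial}.

For the lower bound, let $L'=\min\{(L-1)/(2\pi),N/3\}$ and choose $f$ so that $H_tf=\sum_{|k|\le L'}e(k\cdot y)$. Then $\|f\|_{L^2}\le e^{4\pi^2tL'^2}\|H_tf\|_{L^2}\le\rho\|H_tf\|_{L^2}$. There is no aliasing, so $FR(g_t)^2$ is the number of $k$ with $|k|\le L'$. This is at least $c(1+L')^d\ge c\min\{N,L\}^d$.
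\end{proof}

\subsection{The recovery theorem}

The lower bound uses a version of the van Trees inequality; see \cite{GL}. We write $\|T\|_{HS}$ for the Hilbert--Schmidt norm.

\begin{lemma}[Linear measurements of a random point of a cube]\label{lem:vantrees}
Let $\xi\in[-1,1]^n$ have independent coordinates with density $\cos^2(\pi u/2)$. Let $T$ be a linear map from $\R^n$ to a Euclidean space, and let $L:\R^n\to\R^M$ be linear. For every measurable map $\Psi$,
$$
\E\|T\xi-\Psi(L\xi)\|^2\ge\pi^{-2}\bigl(\|T\|_{HS}^2-M\|T\|^2\bigr).
$$
\end{lemma}

\begin{proof}
We may assume that the left side is finite. The density $q$ of $\xi$ is a compactly supported $C^1$ function on $\R^n$. The vector $\zeta=-\nabla q(\xi)/q(\xi)$ has coordinates $\pi\tan(\pi\xi_i/2)$, so $\E\zeta_i\zeta_j=\pi^2\delta_{ij}$ and $\E\xi_i\zeta_j=\delta_{ij}$. Let $\Pi$ be the orthogonal projection onto $\ker L$. If $v\in\ker L$, then $\Psi(L\xi)$ is constant on each line parallel to $v$, and $v\cdot\nabla q$ has integral zero on that line. Hence $\E\langle\Psi(L\xi),T\Pi\zeta\rangle=0$, and
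$$
\E\langle T\xi-\Psi(L\xi),T\Pi\zeta\rangle=\|T\Pi\|_{HS}^2,\qquad\E\|T\Pi\zeta\|^2=\pi^2\|T\Pi\|_{HS}^2 .
$$
By Cauchy--Schwarz, the mean square error is at least $\pi^{-2}\|T\Pi\|_{HS}^2$. Since $\ker L$ has codimension at most $M$, we have $\|T\Pi\|_{HS}^2\ge\|T\|_{HS}^2-M\|T\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
Constants in this proof may depend on $t$.

(a) Let $\|f\|_{s,p}\le1$. For $0\le j\le J$, let $\Pi_j$ be the orthogonal projection onto the span of the characters $e(k\cdot x/N)$ with $|k|<2^j$. These characters are distinct, and there are at most $2^{(j+1)d}$ of them. The range of $\Pi_j$ contains the constants and the discretizations of the $u_\lambda$ with $\lambda<2^j$. By \eqref{eq:tail},
$$
\|g_t-\Pi_jg_t\|_N^2\le A_j:=C\bigl(2^{-2j(s+1)}+\Theta^2/D\bigr),
$$
and we may take $C$ so large that $\|g_t\|_N^2\le A_{-1}$.

Condition on the stages before $j$. The array $q_{j-1}$ lies in the range of $\Pi_j$. Stage $j$ estimates each coefficient of $\Pi_j(g_t-q_{j-1})$ without bias and with variance at most $\|g_t-q_{j-1}\|_N^2/n_j$. As in \cite{Kri}, the numbers $E_j=\E\|g_t-q_j\|_N^2$ therefore satisfy $E_j\le A_j+E_{j-1}/B$. Since $A_{j-1}\le2^{2s+2}A_j$ and $B\ge2^{2s+3}$, induction gives $E_j\le2A_j$. Now take $j=J$ and use $2^{Jd}\ge cM$.

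(b) For $\beta>0$ we have $\Theta N^{-d/2}\asymp N^{-d(1/2-\beta)}$. For $\beta<0$ both of these quantities are at most $N^{-s-1}\le M^{-(s+1)/d}$. So (a) gives the upper bound. It remains to prove that $\mathcal E\ge cM^{-(s+1)/d}$ and, for $\beta>0$, that $\mathcal E\ge cN^{-d(1/2-\beta)}$.

Suppose that $\xi\mapsto f_\xi$ is linear and that $\|f_\xi\|_{s,p}\le1$ whenever $\|\xi\|_\infty\le1$. Let $T\xi$ be the discretized snapshot of $f_\xi$, measured in $\|\cdot\|_N$. Take $\xi$ random as in Lemma \ref{lem:vantrees}, and condition on all the randomness of a given method. The observations are then at most $M$ linear functionals of $\xi$, so
\begin{equation}\label{eq:bayes}
\mathcal E(M,N)^2\ge\pi^{-2}\bigl(\|T\|_{HS}^2-M\|T\|^2\bigr).
\end{equation}

If $c$ is small, the condition $1\le M\le cD$ forces $Nt\ge1$ and $M\le D/2$. By \eqref{eq:delta} we may take $T\xi=\delta_{N,t}\xi$ for $\xi\in\R^D$. Then $\|T\|_{HS}^2=\delta_{N,t}^2$ and $\|T\|^2=\delta_{N,t}^2/D$. Hence \eqref{eq:bayes} gives $\mathcal E\ge c\delta_{N,t}\ge cN^{-d(1/2-\beta)}$.

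For the other bound, let $\lambda_0\le\lambda\le N/8$ and $n=8\lambda$. For $\xi$ indexed by $\Z_n^d$ put
$$
f_\xi(y)=c_4\lambda^{-s}n^{-d}\sum_{z\in\Z_n^d}\xi_z\sum_k\psi(|k|/\lambda)\,e\bigl(k\cdot(y-z/n)\bigr).
$$
Poisson summation and Lemma \ref{lem:kernel} with $\tau=0$ give $\|f_\xi\|_{L^\infty}\le Cc_4\lambda^{-s}\|\xi\|_\infty$. By \eqref{eq:blocks}, this family is admissible for a small constant $c_4$. The frequencies involved are distinct modulo $n$ and modulo $N$. With $\widehat\xi$ denoting the unitary Fourier transform on $\Z_n^d$, we obtain
$$
\|T\xi\|_N^2=c_4^2\lambda^{-2s}n^{-d}\sum_k|\widehat K_\lambda(k)|^2\,|\widehat\xi(k)|^2 .
$$
Thus $\|T\|^2\le C\lambda^{-2s-2-d}$, and $\|T\|_{HS}^2\ge c\lambda^{-2s-2}$ by Lemma \ref{lem:energy}. Choose the least $\lambda\ge\lambda_0$ with $\lambda^d\ge C_2M$, where $C_2$ is a large constant. Then $\lambda\asymp M^{1/d}$, so $\lambda\le N/8$ if $M\le cD$ with $c$ small. Now \eqref{eq:bayes} gives $\mathcal E\ge c\lambda^{-s-1}\ge cM^{-(s+1)/d}$.
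\end{proof}

\end{document}
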